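# Minimax Rates for Nonlinear Fréchet Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonlinear Fréchet regression of Lin and Chen (2024) is fitted in two nested steps: a weighted Fréchet mean is computed for each parameter value, and the parameter is then chosen by profile least squares. The existing theory gives no rate for the parameter, and its uniform rate for the regression function loses a power of the sample size. In this paper we find the minimax rates, including the logarithmic factors, for the parameter and for the regression function in both pointwise and uniform loss. The rates depend on the growth of the two criteria and on one smoothness exponent of the design. They are attained by a cross-fitted and interpolated profile estimator, which needs no knowledge of these exponents, no differentiable structure and no correct specification. Under quadratic growth and a regular design, it achieves $n^{-1/2}$ for the parameter and at each point, and $(\log n/n)^{1/2}$ uniformly. Under the same conditions the ordinary profile estimator can err by $n^{-1/4}$. Without design regularity, the optimal rate under quadratic growth is $(\log n/n)^{1/4}$.

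## 1 Introduction

### 1.1 Related issues and our goals

Petersen and Müller (2019) defined regression for a response in a metric space by minimizing a weighted expected squared distance, with weights linear in the covariate. Lin and Chen (2024) allowed the weights to depend nonlinearly on the covariate and on a parameter $\beta$, which they estimate by a profile method. Their Theorem 3.2 states the pointwise rate $n^{-1/(2(\gamma-1))}$ and the uniform rate $n^{-1/(2(\alpha'-1))}$ for some $\alpha'>\alpha$. Here $\gamma$ and $\alpha$ are exponents in their regularity conditions, equal to 2 in the standard examples. For $\beta$ itself they state only consistency.

The loss from $\alpha$ to $\alpha'$ already occurs in Petersen and Müller (2019). For linear weights it is absent in Hilbert spaces, and Park and Gaynanova (2026) removed it for nonparanormal distributions. For local Fréchet regression, the polynomial loss in Chen and Müller (2022) was replaced by a logarithm by Im and Jeon (2026) and Im (2026). None of these rates involves a profiled parameter. Single index Fréchet models do have such a parameter (Bhattacharjee and Müller, 2023; Ghosal et al., 2023), but their link is nonparametric. Chen et al. (2026) estimate the index at rate $n^{-1/2}$ by assuming that the whole conditional law depends on one index, and they use a different criterion.

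A sharp theory for the nonlinear model must deal with three issues.

1. The weighted Fréchet mean need not be differentiable in its weights, so the profile criterion has no Taylor expansion.
2. The error of the inner step enters the outer criterion at first order. Under quadratic growth, a perturbation of size $\epsilon$ can move a minimizer by $\sqrt\epsilon$, as is well known in optimization (Bonnans and Shapiro, 2000).
3. Both steps use the same observations, and the inner fit can adapt to single observations.

Our goal is to determine the effect of these issues on the rate. We show that the second is a limitation for every estimator, while the first and third can be overcome.

### 1.2 Problem setup

Let $(\Omega,d)$ be a separable metric space. Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathcal X\times\Omega$, where $\mathcal X\subset R^p$ may be all of $R^p$. Put $\mu=E[X]$ and $\widehat\mu=n^{-1}\sum_iX_i$. We are given a compact set $\mathscr B\subset R^q$ and a measurable link $f:\mathcal X\times\mathscr B\to R^p$ with range $\mathcal U$. For $u\in\mathcal U$ define

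$$M(\omega,u)=E[\{1+u^T(X-\mu)\}d^2(Y,\omega)],\qquad 
\widehat M(\omega,u)=\frac1n\sum_{i=1}^n\{1+u^T(X_i-\widehat\mu)\}d^2(Y_i,\omega).$$

Let $m(u)$ and $\widehat m(u)$ minimize these functions over $\Omega$. The nonlinear Fréchet regression (NLFR) function and its estimator for given $\beta$ are

$$m^{\cal N}_\oplus(x,\beta)=m(f(x,\beta)),\qquad \widehat m^{\cal N}_\oplus(x,\beta)=\widehat m(f(x,\beta)).$$

The target $\beta_*$ and the *ordinary profile estimator* $\widehat\beta$ of Lin and Chen minimize, respectively,

$$L(\beta)=E[d^2(Y,m^{\cal N}_\oplus(X,\beta))],\qquad 
\widehat L(\beta)=\frac1n\sum_{i=1}^nd^2(Y_i,\widehat m^{\cal N}_\oplus(X_i,\beta)).$$

We assume that $\widehat m(u)$ exists and is chosen measurably. It need not be unique. If $\widehat L$ has no minimizer, $\widehat\beta$ is any point at which $\widehat L$ is within $1/n$ of its infimum. The weights may be negative, and $m^{\cal N}_\oplus(x,\beta_*)$ need not be the conditional Fréchet mean. Probabilities involving suprema are outer probabilities where necessary.

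### 1.3 Article structure

Section 2 gives the regularity conditions and some examples. Section 3 introduces the new estimator and states the upper and lower bounds. Section 4 analyzes the ordinary profile estimator in two models, and Section 5 concludes. All proofs are in the Supplementary Materials that follow Section 5.

## 2 Regularity conditions for nonlinear Fréchet regression

Fix $K\ge1$ and $\rho_0\in(0,\infty]$. We write $|\cdot|$ for the Euclidean norm. The first three conditions concern the inner step.

**A1.** $\mathrm{diam}(\Omega)\le K$, $E[e^{|X|/K}]\le2$, $|f|\le K$, and $|f(x,\beta)-f(x,\beta')|\le K|\beta-\beta'|$ for all $x,\beta,\beta'$.

**A2.** $M(\omega,u)-M(m(u),u)\ge K^{-1}d^\alpha(\omega,m(u))$ for all $\omega\in\Omega$ and $u\in\mathcal U$.

**A3.** Let $e_1,e_2,\dots$ be independent standard normal variables. For all $u\in\mathcal U$, finite $\rho\in(0,\rho_0]$, $k\ge1$, $y_1,\dots,y_k\in\Omega$ and $b\in R^k$,

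$$E\sup_{d(\omega,m(u))\le\rho}\Big|\sum_{i=1}^ke_ib_i\{d^2(y_i,\omega)-d^2(y_i,m(u))\}\Big|\le K\rho|b|.$$

If $\rho_0<\infty$, then $\Omega$ is totally bounded.

The other two conditions concern the outer step. Let $F(x,\omega)=E[d^2(Y,\omega)\mid X=x]$. Let $\|\cdot\|_{\rm Lip}$ be the Lipschitz seminorm on $\Omega_0=\{\omega:d(\omega,m(\mathcal U))\le\rho_0\}$.

**A4.** $L(\beta)-L(\beta_*)\ge K^{-1}|\beta-\beta_*|^\kappa$ for all $\beta\in\mathscr B$.

**A5.** For all distinct $\beta,\beta'\in\mathscr B$ there is a pair $(X,X')$, both members having the law of the covariate, such that

$$P\{f(X,\beta)\ne f(X',\beta')\}+E\|F(X,\cdot)-F(X',\cdot)\|_{\rm Lip}\le K|\beta-\beta'|^\nu .$$

Condition A5 says that a small change of the parameter can be imitated by a small change of the covariate. For $\nu=0$ it always holds, with $X'=X$. In the following examples $K$ is enlarged as needed.

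*Example 1 (entropy and curvature conditions).* Let $\Omega$ be totally bounded. Suppose that the balls $B_\rho(m(u))$ have covering numbers $N$ satisfying

$$\sup_{u\in\mathcal U,\ \rho\le\rho_0}\int_0^1\sqrt{1+\log N(t\rho,B_\rho(m(u)),d)}\,dt<\infty .$$

Since $d^2(y,\cdot)$ is $2K$-Lipschitz, Dudley's entropy bound gives A3. Local growth of order $\alpha$ and uniform separation of the minimizers give A2. Thus A2 and A3 follow from the uniform conditions of Petersen and Müller (2019), imposed on $\mathcal U$.

*Example 2 (convex subsets of a Hilbert space).* Let $\Omega$ be bounded, closed and convex in a Hilbert space. Two instances are the correlation matrices and the distributions on a compact interval with the Wasserstein metric. Then $m(u)$ is the projection of $E[\{1+u^T(X-\mu)\}Y]$ onto $\Omega$, so A2 holds with $\alpha=2$. Also

$$d^2(y,\omega)-d^2(y,m)=\|\omega-m\|^2-2\langle y-m,\omega-m\rangle .$$

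Hence the Cauchy–Schwarz inequality gives A3 with $\rho_0=\infty$, without an entropy condition.

*Example 3 (generalized linear links).* Let $f(x,\beta)=g(\beta^Tx)$ with $0\notin\mathscr B$. Let $X$ have a density that is Lipschitz on a convex body $\mathcal X$. Suppose that $\|F(x,\cdot)-F(x',\cdot)\|_{\rm Lip}\le C|x-x'|^\nu$. This holds if the law of $Y$ given $X=x$ is $\nu$-Hölder in total variation. In Example 2 it suffices that $E[Y\mid X=x]$ is $\nu$-Hölder.

Then A5 holds. Indeed, $T=I+\beta'(\beta-\beta')^T/|\beta'|^2$ satisfies $f(Tx,\beta')=f(x,\beta)$, and the laws of $TX$ and $X$ are within $C|\beta-\beta'|$ in total variation. So $X'$ can be chosen equal to $TX$ outside an event of probability at most $C|\beta-\beta'|$.

## 3 Estimations and asymptotic properties

We use the notation

$$a=\frac1{\alpha-1},\qquad h=n^{-1/2},\qquad \epsilon_n=n^{-a/2},\qquad \bar\epsilon_n=\Big(\frac{\log n}{n}\Big)^{a/2}.$$

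For fixed $(\Omega,\mathcal X,\mathscr B,f)$, all $O_p$ bounds in this section are uniform over the laws satisfying the stated conditions with the same constants.

### 3.1 Estimation for a given parameter and its convergence rate

The first theorem replaces the polynomial loss in the inner step by a logarithm.

**Theorem 3.1.** *Suppose that A1–A3 hold with $\alpha>1$.*

*(i) It holds that*

$$\sup_{x\in\mathcal X,\ \beta\in\mathscr B}d(\widehat m^{\cal N}_\oplus(x,\beta),m^{\cal N}_\oplus(x,\beta))=O_p(\bar\epsilon_n).$$

*This part requires no continuity of $f$.*

*(ii) For any $\mathscr B$-valued statistic $\bar\beta$ and any fixed $x$ and $\beta$,*

$$d(\widehat m^{\cal N}_\oplus(x,\bar\beta),m^{\cal N}_\oplus(x,\beta))\le C|\bar\beta-\beta|^a+O_p(\epsilon_n).$$

*The same bound holds for the supremum over $x\in\mathcal X$, with $\bar\epsilon_n$ in place of $\epsilon_n$.*

The proof also shows that $m^{\cal N}_\oplus(x,\cdot)$ is Hölder with exponent $a$. If $\alpha<2$ and $\mathscr B$ is convex, it is therefore constant, and $\beta$ is not identified. Moreover, A4 for one exponent implies A4 for every larger exponent, because $\mathscr B$ is bounded. From now on we take

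$$\alpha\ge2,\qquad 0\le\nu\le1,\qquad \kappa>1,\qquad \kappa\ge a+\nu. \tag{3.1}$$

### 3.2 A cross-fitted profile estimation and its convergence rates

Let $V$ be a maximal subset of $\mathcal U$ whose points are at least $h$ apart. For $v\in V$ and $u\in\mathcal U$ put

$$\lambda_v(u)=\frac{(2h-|u-v|)_+}{\sum_{v'\in V}(2h-|u-v'|)_+}.$$

The denominator is at least $h$, and at most $5^p$ of the weights are nonzero at any $u$. The estimator is computed as follows.

**Step 1.** Split the sample into two halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $\widehat m_{-i}$ be the estimator $\widehat m$ computed from the half that does not contain observation $i$.

**Step 2.** Let $\widetilde\beta$ minimize over $\mathscr B$ the continuous function

$$\widetilde L(\beta)=\frac1n\sum_{i=1}^n\sum_{v\in V}\lambda_v(f(X_i,\beta))\,d^2(Y_i,\widehat m_{-i}(v)).$$

**Step 3.** Estimate the regression function by $\widehat m^{\cal N}_\oplus(x,\widetilde\beta)$.

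Cross-fitting is a classical device (Schick, 1986; Chernozhukov et al., 2018). Step 2 averages losses rather than objects, so it makes sense in any metric space. Its purpose is to prevent oscillations of the criterion below the scale $h$.

Define

$$\delta_n=\begin{cases}n^{-1/\{2(\alpha-1)(\kappa-\nu)\}},&0<\nu\le1,\\[2pt] (\log n/n)^{1/\{2(\alpha-1)\kappa\}},&\nu=0.\end{cases}$$

The following theorem is our main upper bound.

**Theorem 3.2.** *Under A1–A5 and (3.1), it holds that*

*(i) $|\widetilde\beta-\beta_*|=O_p(\delta_n)$;*

*(ii) $d(\widehat m^{\cal N}_\oplus(x,\widetilde\beta),m^{\cal N}_\oplus(x,\beta_*))=O_p(\delta_n^a)$ for each fixed $x\in\mathcal X$;*

*(iii) $\sup_{x\in\mathcal X}d(\widehat m^{\cal N}_\oplus(x,\widetilde\beta),m^{\cal N}_\oplus(x,\beta_*))=O_p(\delta_n^a+\bar\epsilon_n)$.*

*Under A1–A4, the ordinary profile estimator $\widehat\beta$ satisfies (i)–(iii) with the value of $\delta_n$ for $\nu=0$.*

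When $\kappa=a+\nu$, the three rates are

$$n^{-1/2},\qquad n^{-1/(2(\alpha-1))},\qquad (\log n/n)^{1/(2(\alpha-1))}.$$

The second has the form stated by Lin and Chen. The third is faster than their uniform rate for every $\alpha'>\alpha$. In Example 2 the term $\bar\epsilon_n$ in (iii) can be dropped, because projection is 1-Lipschitz and so $\sup_ud(\widehat m(u),m(u))=O_p(n^{-1/2})$.

### 3.3 Optimality of the rates

The next theorem shows that no estimator improves any of the three rates under these conditions.

**Theorem 3.3.** *Let $(\alpha,\kappa,\nu)$ satisfy (3.1). There exist a compact metric space $\Omega$, compact sets $\mathcal X$ and $\mathscr B$, a polynomial link $f$, a point $x_0\in\mathcal X$ and constants $K,\rho_0,c>0$ with the following property. Let $\mathcal P$ be the class of laws satisfying A1–A5. Then for all large $n$,*

$$\inf_{\bar\beta}\sup_{P\in\mathcal P}P\{|\bar\beta-\beta_*|\ge c\delta_n\}\ge\tfrac18,$$

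$$\inf_{\bar m}\sup_{P\in\mathcal P}P\{d(\bar m(x_0),m^{\cal N}_\oplus(x_0,\beta_*))\ge c\delta_n^a\}\ge\tfrac18,$$

$$\inf_{\bar m}\sup_{P\in\mathcal P}P\Big\{\sup_{x\in\mathcal X}d(\bar m(x),m^{\cal N}_\oplus(x,\beta_*))\ge c(\delta_n^a+\bar\epsilon_n)\Big\}\ge\tfrac18,$$

*where the infima are over all estimators based on $n$ observations.*

The laws used in the proof have positive weights and satisfy the entropy condition of Example 1. For this class, the pointwise rate $n^{-1/(2(\alpha-1))}$ is attainable if and only if $\kappa=a+\nu$. Quadratic growth gives the following special case.

**Corollary 3.1.** *For $\alpha=\kappa=2$, the optimal rates in the sense of Theorems 3.2 and 3.3 are as follows.*

| Design | Parameter and pointwise loss | Uniform loss |
|---|---|---|
| $\nu=0$ | $(\log n/n)^{1/4}$ | $(\log n/n)^{1/4}$ |
| $0<\nu<1$ | $n^{-1/(4-2\nu)}$ | $n^{-1/(4-2\nu)}$ |
| $\nu=1$ | $n^{-1/2}$ | $(\log n/n)^{1/2}$ |

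## 4 Analyses of the ordinary profile estimator

### 4.1 Fréchet regression in a convex polygon

The exponent $1/4$ occurs even for one fixed law in the plane. Let

$$\Omega=\{y\in R^2:0\le y_2\le8,\ -y_2\le y_1\le1\}.$$

Let $X$ and $\xi$ be independent fair signs, and put $Y=(-3,5)+X(-1,2)+\xi(1,0)$. Take $\mathscr B=[-0.1,0.1]$, $f(1,\beta)=1+\beta$ and $f(-1,\beta)=-3+2\beta^2$.

**Proposition 4.1.** *This model satisfies A1–A4 with $\alpha=\kappa=2$, and $L(\beta)=L(0)+\frac52\beta^2$. Nevertheless,*

$$\sqrt n\,\widehat\beta^{\,2}\ \Rightarrow\ \tfrac12Z_+,\qquad 
\sqrt n\,d^2(\widehat m^{\cal N}_\oplus(1,\widehat\beta),m^{\cal N}_\oplus(1,\beta_*))\ \Rightarrow\ \tfrac52Z_+,\qquad Z\sim N(0,11).$$

Here the inner minimizers are unique, the entropy condition holds, and $f$ extends to a bounded Lipschitz function on $R\times\mathscr B$. The conditions C1–C8 of Lin and Chen (2024) are stated in a supplement that was not available to us, so we do not compare them with A1–A5 item by item. Proposition 4.1 shows that their rate with $\gamma=2$ cannot follow from uniqueness, growth and entropy conditions alone, even if $L$ is exactly quadratic.

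### 4.2 A correctly specified model with a regular design

A regular design does not rescue the ordinary profile estimator.

**Proposition 4.2.** *There are fixed $(\Omega,\mathcal X,\mathscr B,f)$ and laws $P^{(n)}$ satisfying A1–A5 with fixed constants, $\alpha=\kappa=2$ and $\nu=1$, such that $m^{\cal N}_\oplus(x,\beta_*)$ is the conditional Fréchet mean and*

$$\liminf_{n\to\infty}P^{(n)}\{|\widehat\beta-\beta_*|\ge n^{-1/4}/8\}>0 .$$

*This holds however ties among minimizers are broken.*

By Theorem 3.2, $\widetilde\beta$ is $\sqrt n$-consistent uniformly over the same class. So the modification in Section 3.2 improves the worst-case exponent from $1/4$ to $1/2$.

## 5 Conclusions and future works

The accuracy of nonlinear Fréchet regression is governed by the growth exponents $\alpha,\kappa$ and the design exponent $\nu$. One estimator attains the optimal rate for every triple in (3.1), and a regular design gives the parametric rate under quadratic growth.

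Our results concern bounded response spaces and bounded links. The lower bounds are worst cases over metric spaces, and particular spaces may allow better rates. Finding those rates, and finding conditions for the asymptotic normality of $\widetilde\beta$, are left for future work.

## Supplementary Materials

The constants $c,C,C_r$ do not depend on $n$ or on the law within its class. We write $\|\cdot\|_r$ for the $L^r$ norm, $r\ge2$, and $P_n$ for the empirical measure. Auxiliary notation is local to each section.

### S.1 Proof of Theorem 3.1

Since $d^2(y,\cdot)$ is $2K$-Lipschitz,

$$|M(\omega,u)-M(\omega',u)-M(\omega,u')+M(\omega',u')|\le C|u-u'|\,d(\omega,\omega'). \tag{S1}$$

Add A2 at $(m(u'),u)$ to A2 at $(m(u),u')$ and apply (S1). This gives

$$d(m(u),m(u'))\le C_0|u-u'|^a. \tag{S2}$$

The rest of the proof adapts the peeling method for M-estimators (van der Vaart and Wellner, 1996, Section 3.2).

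*Localization.* Let $E_n=\{2K\sup_{\omega,u}|\widehat M-M|\le(\rho_0/4)^\alpha\}$. On $E_n$, A2 gives $\sup_ud(\widehat m(u),m(u))\le\rho_0/4$. If $\rho_0=\infty$, this event is certain. Otherwise, a finite $\eta$-net of $\Omega$ gives $E\sup|\widehat M-M|\le C\eta+C_\eta h$ for every $\eta>0$. Hence $P(E_n)\to1$ uniformly.

*A maximal inequality.* Put $Z=(1,(X-\mu)^T)^T$ and $g_{u,\omega}=d^2(Y,\omega)-d^2(Y,m(u))$. Define

$$T(u,\rho)=\sqrt n|\widehat\mu-\mu|+\rho^{-1}\sup_{d(\omega,m(u))\le\rho}|\sqrt n(P_n-P)Zg_{u,\omega}|.$$

For any $u'\in\mathcal U$,

$$(\widehat M-M)(\omega,u')-(\widehat M-M)(m(u),u')=(1,u'^T)(P_n-P)Zg_{u,\omega}-u'^T(\widehat\mu-\mu)P_ng_{u,\omega}. \tag{S3}$$

When $d(\omega,m(u))\le\rho$, this is at most $Ch\rho\,T(u,\rho)$ in absolute value.

We claim that for every finite set $\mathcal S$ of pairs $(u,\rho)$ with $\rho\le\rho_0$,

$$\big\|\max_{\mathcal S}T\big\|_r\le C_r\sqrt{1+\log|\mathcal S|}. \tag{S4}$$

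The term $\sqrt n|\widehat\mu-\mu|$ is bounded in $L^r$. For the other term, treat each coordinate $Z^{(j)}$ separately. By Gaussian symmetrization, it suffices to bound in $L^r$ the maximum over $\mathcal S$ of

$$\rho^{-1}\sup_{d(\omega,m(u))\le\rho}\Big|n^{-1/2}\sum_ie_iZ_i^{(j)}g_{u,\omega}(Y_i)\Big| .$$

Condition on the data and put $s^2=P_n|Z|^2$. By A3, each of these variables has mean at most $Ks$. Each is also a $2Ks$-Lipschitz function of $(e_i)$. By Gaussian concentration, it exceeds its mean by $t$ with probability at most $\exp\{-t^2/(8K^2s^2)\}$. A union bound shows that the maximum has conditional $L^r$ norm at most $C_rs\sqrt{1+\log|\mathcal S|}$. Since $\|s\|_r\le\|Z\|_r\le C_r$, (S4) follows.

*Peeling.* Let $\mathcal R=\{2^k\epsilon_n:k\ge1\}\cap(0,\min(\rho_0,2K)]$. Work on $E_n$, take $u,u'\in\mathcal U$, and put $D=d(\widehat m(u'),m(u))$. Suppose that $D>\max(\epsilon_n,C_1|u-u'|^a)$, where $C_1\ge2C_0$ is a large constant.

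By (S2), $D\le\rho_0/4+D/2$. So there is $\rho\in\mathcal R$ with $\rho/2<D\le\rho$. Now A2, (S1), (S3) and the minimality of $\widehat m(u')$ give

$$K^{-1}D^\alpha\le C|u-u'|D+Ch\rho\,T(u,\rho).$$

For large $C_1$, the first term on the right is at most half of the left side. Since $h=\epsilon_n^{\alpha-1}$, it follows that $T(u,\rho)\ge c(\rho/\epsilon_n)^{\alpha-1}$.

Let $\rho_u$ be the largest $\rho\in\mathcal R$ satisfying this last inequality, and let $\rho_u=\epsilon_n$ if there is none. We have shown that on $E_n$,

$$d(\widehat m(u'),m(u))\le C_1|u-u'|^a+\rho_u\qquad\text{for all }u,u'\in\mathcal U. \tag{S5}$$

Apply (S4) to a single pair. By Markov's inequality, $P(\rho_u=2^k\epsilon_n)\le C_r2^{-k(\alpha-1)r}$ for every $r$. Therefore

$$\sup_u\|\rho_u\|_r\le C_r\epsilon_n\qquad\text{for every }r. \tag{S6}$$

Next apply (S4) to $V\times\mathcal R$, which has $O(n^{p/2}\log n)$ elements. This gives

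$$\max_{v\in V}\rho_v\le\epsilon_n\Big(1+C\max_{V\times\mathcal R}T^a\Big)=O_p(\bar\epsilon_n).$$

Each $u$ is within $h$ of some $v\in V$. By (S5) and (S2), $d(\widehat m(u),m(u))\le C\epsilon_n+\rho_v$ on $E_n$. This proves (i).

The pointwise bound in (ii) follows from (S5) and (S6) with $u=f(x,\beta)$ and $u'=f(x,\bar\beta)$. The uniform bound follows from (i) and (S2). ∎

### S.2 Proof of Theorem 3.2

The criterion $\widetilde L$ is a convex combination of the averages over the two halves. Fix one half, with empirical measure $P_I$, and let $\check m$ be the estimator from the other half. Redefine $\check m=m$ outside the event $E_n$ of that other half. This changes $\widetilde L$ only on an event whose probability tends to zero.

Now $\check m(v)\in\Omega_0$. By (S2), (S5) and (S6),

$$\|d(\check m(v),m(u))\|_r\le C_r\epsilon_n\qquad\text{whenever }|u-v|\le3h. \tag{S7}$$

Define

$$\check\ell(y,u)=\sum_v\lambda_v(u)d^2(y,\check m(v)),\qquad D(u)=\sum_v\lambda_v(u)d(\check m(v),m(u)).$$

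Then $\|D(u)\|_r\le C_r\epsilon_n$ and $|\check\ell(y,u)-d^2(y,m(u))|\le2KD(u)$. The half-sample criterion equals $L+B_1+B_2$, where

$$B_1(\beta)=(P_I-P)\check\ell(Y,f(X,\beta)),\qquad B_2(\beta)=P\check\ell(Y,f(X,\beta))-L(\beta).$$

Here $P$ integrates over a new observation with $\check m$ held fixed. Both processes are continuous in $\beta$.

*Increments of $B_1$.* For fixed $y,u,u'$ we claim that

$$\|\check\ell(y,u)-\check\ell(y,u')\|_r\le C_r|u-u'|^a. \tag{S8}$$

If $|u-u'|\ge h$, the left side is at most $C_r(|u-u'|^a+\epsilon_n)$ by (S2), and $\epsilon_n=h^a\le|u-u'|^a$. If $|u-u'|<h$, write the difference as

$$\sum_v\{\lambda_v(u)-\lambda_v(u')\}\{d^2(y,\check m(v))-d^2(y,m(u))\}.$$

Only points with $|v-u|\le3h$ contribute, and $\sum_v|\lambda_v(u)-\lambda_v(u')|\le C|u-u'|/h$. By (S7), the norm is at most $C_r|u-u'|h^{a-1}$. This is at most $C_r|u-u'|^a$ because $a\le1$, which proves (S8).

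Given $\check m$, the variable $B_1(\beta)-B_1(\beta')$ is an average of independent centered terms. The Marcinkiewicz–Zygmund inequality, Fubini's theorem and (S8) give

$$\|B_1(\beta)-B_1(\beta')\|_r\le C_rh|\beta-\beta'|^a. \tag{S9}$$

*Increments of $B_2$.* Put

$$e(x,u)=\sum_v\lambda_v(u)\{F(x,\check m(v))-F(x,m(u))\},$$

so that $B_2(\beta)=Pe(X,f(X,\beta))$. We have

$$|e(x,u)|\le2KD(u),\qquad |e(x,u)-e(x',u)|\le\|F(x,\cdot)-F(x',\cdot)\|_{\rm Lip}D(u).$$

Take the pair in A5 independent of the data, and put $U=f(X,\beta)$ and $U'=f(X',\beta')$. Then

$$|B_2(\beta)-B_2(\beta')|\le E_{X,X'}\Big[2K\,1\{U\ne U'\}\{D(U)+D(U')\}+\|F(X,\cdot)-F(X',\cdot)\|_{\rm Lip}D(U)\Big].$$

Minkowski's integral inequality and A5 give

$$\|B_2(\beta)-B_2(\beta')\|_r\le C_r\epsilon_n|\beta-\beta'|^\nu. \tag{S10}$$

Only moments of $D(u)$ at fixed $u$ enter this bound, which is why it has no logarithm.

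*Chaining.* Let $B$ be a continuous process with $\|B(\beta)-B(\beta')\|_r\le A|\beta-\beta'|^b$, where $rb>q$. The set $\{\beta\in\mathscr B:|\beta-\beta_*|\le\delta\}$ has $2^{-k}\delta$-nets with at most $C2^{kq}$ points. Link each net point to a nearest point of the preceding net, starting from $\{\beta_*\}$. This yields Kolmogorov's bound

$$E\sup_{|\beta-\beta_*|\le\delta}|B(\beta)-B(\beta_*)|\le CA\sum_{k\ge0}2^{kq/r}(2^{-k}\delta)^b\le CA\delta^b. \tag{S11}$$

*The case $\nu>0$.* For $h\le\delta\le2\,\mathrm{diam}(\mathscr B)$ we have $h\delta^a=\epsilon_nh^{1-a}\delta^a\le\epsilon_n\delta\le C\epsilon_n\delta^\nu$. Apply (S9)–(S11) to both halves with $r>q/\min(a,\nu)$. This gives

$$E\sup_{|\beta-\beta_*|\le\delta}|(\widetilde L-L)(\beta)-(\widetilde L-L)(\beta_*)|\le C\epsilon_n\delta^\nu .$$

If $\delta/2<|\widetilde\beta-\beta_*|\le\delta$, then by A4 this supremum is at least $K^{-1}(\delta/2)^\kappa$. That event therefore has probability at most

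$$C\epsilon_n\delta^{\nu-\kappa}=C(\delta_n/\delta)^{\kappa-\nu}.$$

By (3.1), $\delta_n\ge h$. Summing over $\delta=2^k\delta_n$ with $k>k_0$ gives the bound $C2^{-k_0(\kappa-\nu)}$. This proves (i).

*The case $\nu=0$.* Theorem 3.1(i) and (S2) give $\sup_\beta|B_2(\beta)|\le2K\sup_uD(u)=O_p(\bar\epsilon_n)$. By (S9) and (S11), $\sup_\beta|B_1(\beta)-B_1(\beta_*)|=O_p(h)$. Hence A4 gives $|\widetilde\beta-\beta_*|^\kappa=O_p(\bar\epsilon_n)$, which is (i).

For the ordinary estimator, let $L_n(\beta)=P_nd^2(Y,m^{\cal N}_\oplus(X,\beta))$. Theorem 3.1(i) gives $\sup|\widehat L-L_n|=O_p(\bar\epsilon_n)$. By (S2), $L_n-L$ satisfies (S9). The same argument then gives $|\widehat\beta-\beta_*|^\kappa=O_p(\bar\epsilon_n)$.

In all cases $\delta_n^a\ge\epsilon_n$, so (ii) and (iii) follow from Theorem 3.1(ii). ∎

### S.3 A response space for the lower bounds

We construct a space in which any random bounded Lipschitz function on a cube is, up to an additive constant, a squared distance to the response.

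Let $J=[-4,4]^k$. Let $\mathcal G$ be the set of functions $g:J\to R$ whose supremum norm and Lipschitz constant are at most $\Lambda$. On the disjoint union $\Omega=J\sqcup(\mathcal G\times\{+\})\sqcup(\mathcal G\times\{-\})$ define

$$d(w,w')=|w-w'|,\qquad d((g,\pm),w)=\sqrt{A^2+g(w)},$$

$$d((g,\varsigma),(g',\varsigma))=\|g-g'\|_\infty,\qquad d((g,+),(g',-))=3A/2 .$$

Choose $A$ large in terms of $\Lambda$ and $k$. Then $\sqrt{A^2+g(w)}$ lies in $[A-1,A+1]$ and is 1-Lipschitz in each of $g$ and $w$. Also each of the three parts has diameter less than $A$. These facts give the triangle inequality when two of the points lie in the same part. A triangle meeting all three parts has one side $3A/2$ and two sides in $[A-1,A+1]$, so it satisfies the inequality too. The space is compact by the Arzelà–Ascoli theorem.

Given a random element $G$ of $\mathcal G$, let $Y=(G,\varsigma)$, where $\varsigma$ is a fair sign independent of $(X,G)$. Then

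$$d^2(Y,w)=A^2+G(w),\qquad w\in J.$$

Suppose that the weights $1+u^T(X-\mu)$ are bounded by $\Lambda$ in absolute value. Then $M(\cdot,u)\le A^2+\Lambda^2$ on $J$, and $M(\cdot,u)\ge9A^2/8-2\Lambda^3$ off $J$. For large $A$ it therefore suffices to check A2 on $J$. With $\rho_0=1$ we have $\Omega_0\subset J$, and A3 follows from Example 1.

### S.4 Proof of Theorem 3.3

We test one law against a mixture of $N$ laws, a standard reduction (Tsybakov, 2009, Chapter 2). There are three constructions. Construction I treats $\nu>0$, II treats $\nu=0$, and III gives the term $\bar\epsilon_n$ when $\nu>0$.

Take $N=1$ in I and $N=\lfloor n^{a(\kappa-1)/(4\kappa)}\rfloor$ in II and III. Put

$$\tau=\sqrt{\frac{\log(1+N)}{n}},\qquad \epsilon=\tau^a,\qquad b=\kappa-\nu\ge a,\qquad \delta=\epsilon^{1/b}.$$

Then $\delta\asymp\delta_n$ in I and II, and $\epsilon\asymp\bar\epsilon_n$ in III. We take $n$ large, and in particular $\delta\le1/8$.

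*The design.* Let $R,S,Q,W$ be independent. Here $R$ and $S$ are fair signs, $Q$ is uniform on $\{0,1\}$, and $P(W\le w)=(2w)^\nu$ on $[0,1/2]$. When $\nu=0$ we set $W=0$, and the third covariate below may be omitted. Define

$$X=(R,S,SW,Q),\qquad \mathscr B=[-\tfrac14,\tfrac14],\qquad f(x,\beta)=(x_4(\beta-x_3),0,0,0),$$

with $\mathcal X=\{\pm1\}^2\times[-\frac12,\frac12]\times\{0,1\}$ and $x_0=(1,1,0,1)$. Identify $u$ with its first coordinate. Then $|u|\le3/4$, and the weight $1+uR$ is positive.

The conditional law of $Y$ will not depend on $x_3$. For $\nu>0$ the density of $W$ is nonincreasing on $(0,\infty)$. So the laws of $W$ and $W+\eta$ are within $(2|\eta|)^\nu$ in total variation. Keep $(R,S,Q)$ fixed, and couple a copy $W'$ of $W$ maximally with $W+S(\beta'-\beta)$. This proves A5.

*Auxiliary functions.* Let $\theta(s)=\min\{1,(3-|s|)_+/2\}$. For each $e\in[0,1]$,

$$s\mapsto s-e\theta(s)\ \text{ vanishes at }s=e\text{ and has slopes in }[1/2,3/2]. \tag{S12}$$

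Let

$$\zeta(u)=\mathrm{sgn}(u)|u|^a+\mathrm{sgn}(u-\delta)|u-\delta|^a,\qquad \chi=\zeta^{-1}.$$

We have $|\zeta|\le2$ on $[-3/4,3/4]$. The interval $\chi([-4,4])$ is bounded uniformly in $n$, and on it

$$\zeta'(u)=a(|u|^{a-1}+|u-\delta|^{a-1})\ge c\ \text{ a.e.},\qquad |\zeta(u)-\zeta(u')|\le4|u-u'|^a. \tag{S13}$$

Put $\psi_0=0$. In I put $\psi_1=1$. In II and III put $\psi_j(t)=(1-|t-\zeta(u_j)|/\epsilon)_+$ for $1\le j\le N$, where

$$u_j=\delta(1+j/N)\ \text{ in II},\qquad u_j=j/(2N)\ \text{ in III}.$$

By the choice of $N$, the spacing of the $u_j$ divided by $\epsilon$ tends to infinity. So by (S13) these tent functions have disjoint supports.

*The laws.* Use the space of Section S.3 with $k=2$ and $w=(t,z)$. Let $\xi_1,\dots,\xi_N$ be independent signs, independent of $X$. Under $P_0$ all are fair. Under $P_j$, $\xi_j$ has mean $\tau$ and the others are fair. Define

$$\Delta_j(t,z)=|z-\epsilon\psi_j(t)\theta(z/\epsilon)|^\alpha-|z|^\alpha,\qquad 
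\Psi(t,z)=\int_0^t\chi(s)\,ds+|z|^\alpha+\frac1\tau\sum_{j=1}^N\xi_j\Delta_j(t,z).$$

The $\Delta_j$ have disjoint supports and vanish for $|z|\ge3\epsilon$. Their gradients are bounded by $C\epsilon^{\alpha-1}=C\tau$. Thus $\Psi$ is bounded and Lipschitz, uniformly in $n$.

Below we choose a function $H(S,w)$ that is also uniformly bounded and Lipschitz in $w$. Set

$$G(w)=-Rt+QH(S,w)+(1-Q)\{2\Psi(w)-H(S,w)\}.$$

One value of $\Lambda$, and hence one space $\Omega$, then serves for all $n$ and all the constructions.

*The inner problem.* We have $E[G]=E[\Psi]$ and $E[RG]=-t$. So under $P_j$, $0\le j\le N$,

$$M((t,z),u)=A^2+\int_0^t\chi(s)\,ds-ut+|z-\epsilon\psi_j(t)\theta(z/\epsilon)|^\alpha .$$

The minimizer is $m_j(u)=(\zeta(u),\epsilon\psi_j(\zeta(u)))$. By (S13), $|\chi(s)-u|\ge(|s-\zeta(u)|/4)^{\alpha-1}$. Together with (S12), this shows that the excess over the minimum is at least

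$$c|t-\zeta(u)|^\alpha+2^{-\alpha}|z-\epsilon\psi_j(t)|^\alpha .$$

Since $\epsilon\psi_j$ is 1-Lipschitz, A2 follows.

*The outer problem.* The sign $R$ is independent of $f(X,\beta)$, and $f(X,\beta)=0$ when $Q=0$. Hence under $P_j$,

$$L(\beta)=\text{const}+\tfrac12\ell_j(\beta),\qquad \ell_j(\beta)=E\,H(S,m_j(\beta-SW)).$$

Define

$$\phi_0(S,u)=(Su)_+^b,\qquad \phi_1(S,u)=(S\{u-\delta\theta(u/\delta)\})_+^b .$$

By scaling, for a constant $c_0>0$,

$$E\phi_0(S,\beta-SW)=\tfrac12E(|\beta|-W)_+^b=c_0|\beta|^\kappa\qquad(|\beta|\le1/2). \tag{S14}$$

We have $|\partial_u\phi_0|\le C|u|^{b-1}$, and (S12) gives $|\partial_u\phi_1|\le C|u-\delta|^{b-1}$. Since $b\ge a$, both derivatives are at most $C\zeta'(u)$ on $\chi([-4,4])$. Therefore the functions $t\mapsto\phi_i(S,\chi(t))$ are uniformly bounded and Lipschitz. In the formulas for $H$ below, $\phi_i$ stands for $\phi_i(S,\chi(t))$.

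*Construction I.* Take

$$H=\phi_0+\min(1,|z|/\epsilon)(\phi_1-\phi_0).$$

The functions $\phi_0(S,u)$ and $\phi_1(S,u)$ agree for $|u|\ge3\delta$, so $|\phi_1-\phi_0|\le(4\delta)^b=4^b\epsilon$. Hence $H$ is uniformly Lipschitz.

Under $P_0$ the inner minimizer has $z=0$, so $\ell_0(\beta)=c_0|\beta|^\kappa$. Under $P_1$ it has $z=\epsilon$, so $\ell_1(\beta)=E\phi_1(S,\beta-SW)$. By (S12), $\phi_1(S,u)$ lies between $2^{-b}$ and $2^b$ times $\phi_0(S,u-\delta)$. Then (S14) gives $\ell_1(\beta)\asymp|\beta-\delta|^\kappa$. So A4 holds, with $\beta_*=0$ under $P_0$ and $\beta_*=\delta$ under $P_1$.

*Construction II.* Here $W=0$ and $b=\kappa$. Take $H=2\phi_0-\Lambda_0z$. By (S13) we can fix $\Lambda_0\ge2^{\kappa+1}$ such that $\Lambda_0|\zeta(\beta)-\zeta(\beta')|\ge(\kappa+1)|\beta-\beta'|$ on $\mathscr B$. Then $\ell_0(\beta)=|\beta|^\kappa$, and for $j\ge1$,

$$\ell_j(\beta)=|\beta|^\kappa-\Lambda_0(\epsilon-|\zeta(\beta)-\zeta(u_j)|)_+ .$$

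Suppose first that $|\zeta(\beta)-\zeta(u_j)|\le\epsilon$. Since $|\beta|^\kappa$ is $\kappa$-Lipschitz on $\mathscr B$,

$$\ell_j(\beta)-\ell_j(u_j)\ge|\beta-u_j|\ge|\beta-u_j|^\kappa .$$

Otherwise, since $u_j^\kappa\le2^\kappa\epsilon$,

$$\ell_j(\beta)-\ell_j(u_j)=|\beta|^\kappa-u_j^\kappa+\Lambda_0\epsilon\ge|\beta|^\kappa+u_j^\kappa\ge2^{1-\kappa}|\beta-u_j|^\kappa .$$

So A4 holds, with $\beta_*=0$ under $P_0$ and $\beta_*=u_j\ge\delta$ under $P_j$.

*Construction III.* Take $H=\phi_0$. Then $\ell_j(\beta)=c_0|\beta|^\kappa$ for all $j$, so A4 holds with $\beta_*=0$.

*Separation and testing.* Compare $P_j$, $j\ge1$, with $P_0$. In I and II the parameters differ by at least $\delta$, and the regression functions at $x_0$ differ by at least $\zeta(\delta)-\zeta(0)=2\delta^a$. In III the regression functions differ by $\epsilon$ at $x=(1,-1,-u_j,1)$.

The data are the same function of $(X_i,\xi_{i1},\dots,\xi_{iN},\varsigma_i)_{i\le n}$ under every $P_j$. We may therefore let the estimator observe these variables. The likelihood ratio of $P_j^n$ to $P_0^n$ is then $\prod_i(1+\tau\xi_{ij})$. So the mixture $\bar P=N^{-1}\sum_{j\ge1}P_j^n$ satisfies

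$$E_0\Big(\frac{d\bar P}{dP_0^n}\Big)^2=1+\frac{(1+\tau^2)^n-1}{N}\le2 .$$

By the Cauchy–Schwarz inequality, $\bar P(\mathcal E)\le\{2P_0^n(\mathcal E)\}^{1/2}$ for every event $\mathcal E$.

Suppose that the target under each $P_j$, $j\ge1$, is at distance at least $2s$ from the target under $P_0$. Let $\mathcal E$ be the event that the estimator is at distance at least $s$ from the latter. Either $P_0^n(\mathcal E)\ge1/8$, or $P_j^n(\mathcal E^c)\ge1/2$ for some $j$. In both cases the error is at least $s$ with probability at least $1/8$ under one of the laws.

Constructions I and II now give the first two bounds. They also give the third bound with $\delta_n^a$, and III gives it with $\bar\epsilon_n$. For $\nu=0$ we already have $\delta_n^a\ge\bar\epsilon_n$. Taking the larger of the two terms completes the proof. ∎

### S.5 Proof of Proposition 4.1

Let $\Pi$ be the projection onto $\Omega$. Put $\sigma=(-1,2)$, $\widehat\sigma=n^{-1}\sum_i(X_i-\widehat\mu)Y_i$ and $\bar Y=P_nY$. Then

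$$m(u)=\Pi((-3,5)+u\sigma),\qquad \widehat m(u)=\Pi(\bar Y+u\widehat\sigma).$$

Condition A1 is immediate, and A2 and A3 hold by Example 2. If $w_2<0$ and $w_2\le w_1\le1$, then $\Pi(w)=((w_1)_+,0)$. Therefore

$$m^{\cal N}_\oplus(-1,\beta)=\Pi(-2\beta^2,-1+4\beta^2)=(0,0),\qquad m^{\cal N}_\oplus(1,\beta)=(-4,7)+\beta\sigma .$$

The second point is interior to $\Omega$, and $E[Y\mid X=1]=(-4,7)$. Hence $L(\beta)=L(0)+\frac52\beta^2$.

Let $z_n$ be the first coordinate of $\bar Y-3\widehat\sigma$. Then $z_n=P_n(-X+\xi-3X\xi)+O_p(1/n)$, so $\sqrt nz_n\Rightarrow N(0,11)$. With probability tending to one, for all $\beta\in\mathscr B$,

$$\widehat m^{\cal N}_\oplus(-1,\beta)=(t_\beta,0),\qquad t_\beta=(z_n+2\widehat\sigma_1\beta^2)_+\le|z_n|,\qquad 
\widehat m^{\cal N}_\oplus(1,\beta)=\bar Y+(1+\beta)\widehat\sigma .$$

Let $\pi_\pm$ and $\bar Y_\pm$ be the sample proportions and the mean responses of the groups $X=\pm1$. Up to a term free of $\beta$,

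$$\widehat L(\beta)=\pi_-(t_\beta^2-2\bar Y_{-,1}t_\beta)+\pi_+|\bar Y+\widehat\sigma-\bar Y_++\beta\widehat\sigma|^2 .$$

In probability, $\pi_\pm\to1/2$, $\bar Y_{-,1}\to-2$ and $\widehat\sigma\to\sigma$. Also $\bar Y+\widehat\sigma-\bar Y_+=O_p(h)$. Since $2h|\beta|\le h^{1/2}(h+\beta^2)$, we obtain, uniformly in $\beta$,

$$\widehat L(\beta)=\text{const}+2(z_n-2\beta^2)_++\tfrac52\beta^2+o_p(h+\beta^2).$$

As a function of $\beta^2$, the leading term has slope $-3/2$ below $(z_n)_+/2$ and slope $5/2$ above it. Hence $\widehat\beta^2=(z_n)_+/2+o_p(h)$. Finally, the error at $x=1$ equals $\sqrt5|\widehat\beta|+O_p(h)$. ∎

### S.6 Proof of Proposition 4.2

*The model.* Let $X=0\in R^3$ with probability $1/2$. Otherwise let $X$ be uniform on $\{1\le|x|\le2\}$. Put $\Sigma=\mathrm{Var}[X]$, $\mathcal X=\{|x|\le2\}$, $\mathscr B=[-\frac12,\frac12]$ and $f(x,\beta)=(1+\beta)\Sigma^{-1}x$.

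Use the space of Section S.3 with $k=4$ and $w=(t,z)\in R^3\times R$. Put $\delta=n^{-1/4}/4$ and $\eta=n^{-2/5}$. Let $[z]_\eta$ be $z$ truncated to $[-\eta,\eta]$, let $\theta$ be as in (S12), and let $\xi$ be an independent fair sign. Define

$$G(t,z)=\tfrac12|t-X|^2+\tfrac12z^2-\xi\,\Gamma_X(t,z),$$

where $\Gamma_0(t,z)=|z|$ and

$$\Gamma_x(t,z)=[z]_\eta\,\theta(|t-(1+\delta)x|/\eta)\qquad(x\ne0).$$

These functions are bounded and Lipschitz, uniformly in $n$.

On $J$ we have

$$F(x,w)=A^2+\tfrac12|w-(x,0)|^2,\qquad M(w,u)=\text{const}+\tfrac12|w-(\Sigma u,0)|^2 .$$

Therefore $m^{\cal N}_\oplus(x,\beta)=((1+\beta)x,0)$ and $L(\beta)=A^2+\frac12\beta^2E|X|^2$. Thus A1–A4 hold with $\alpha=\kappa=2$, and the model is correctly specified with $\beta_*=0$. For A5, couple $X'$ maximally with $(1+\beta)X/(1+\beta')$. The coupling fails with probability at most $C|\beta-\beta'|$, and $\|F(x,\cdot)-F(x',\cdot)\|_{\rm Lip}\le|x-x'|$. So A5 holds with $\nu=1$.

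*An event of positive probability.* Consider the event on which

$$\sup_ud(\widehat m(u),m(u))\le\eta,\qquad \sup_u|u^T\widehat\mu|\le\tfrac12,\qquad \bar\xi:=\frac1n\sum_i\xi_i1\{X_i=0\}\ge h .$$

By Theorem 3.1(i) and the central limit theorem, its probability tends to $P\{N(0,1/2)\ge1\}>0$. We work on this event, with $n$ large. Observations with $X_i=0$ contribute a constant to $\widehat L$. It remains to study

$$\widehat L_1(\beta)=\frac1n\sum_{i:X_i\ne0}G_i(\widehat m^{\cal N}_\oplus(X_i,\beta)).$$

*The criterion near $\beta_*$.* Let $|\beta|\le\delta/2$ and $X_i\ne0$. The $t$-coordinate of $\widehat m^{\cal N}_\oplus(X_i,\beta)$ is at distance at least $\delta/2-\eta>3\eta$ from $(1+\delta)X_i$. So $\Gamma_{X_i}$ vanishes there, and $\widehat L_1(\beta)\ge0$.

*The criterion at $\beta=\delta$.* Call an index $i$ with $X_i\ne0$ isolated if $|X_j-X_i|>4\eta$ for all $j\ne i$. For such an $i$ put $u=f(X_i,\delta)$. The set $\{|t-(1+\delta)X_i|\le\eta,\ |z|\le\eta\}$ contains $\widehat m(u)$. On this set, $\widehat M(\cdot,u)$ equals a function of $t$ plus

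$$\tfrac12z^2-(1-u^T\widehat\mu)\bar\xi|z|-n^{-1}\{1+u^T(X_i-\widehat\mu)\}\xi_iz .$$

Both weights in this expression are at least $1/2$, since $u^TX_i>0$. Hence the $z$-coordinate $\widehat z$ of $\widehat m(u)$ satisfies $\xi_i\widehat z\ge h/2$. It follows that

$$G_i(\widehat m(u))\le\tfrac12(2\delta+\eta)^2+\tfrac12\eta^2-\tfrac12h=-\tfrac38h+o(h).$$

For a nonisolated index with $X_i\ne0$, the corresponding loss is at most $2\eta$. The proportion of such indices is $O_p(n\eta^3)=o_p(1)$. They contribute $O_p(n\eta^4)=o_p(h)$ to $\widehat L_1(\delta)$. The proportion of isolated indices tends to $1/2$. Therefore

$$\widehat L_1(\delta)\le-\tfrac3{16}h+o_p(h).$$

So with probability bounded away from zero, no $\beta$ with $|\beta|\le\delta/2=n^{-1/4}/8$ brings $\widehat L$ within $1/n$ of its infimum. ∎
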